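# Data-driven Chance-constrained Control of Linear Systems using Debiased Risk Estimates: Finite-sample Safety and Generic Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon chance-constrained control of an unknown linear ARX system from one input–output trajectory of length $T$, without disturbance measurements. We assume a bounded parameter set, a gain that stabilizes it during the experiment, and a strictly safe backup controller. We construct a randomized controller that satisfies the chance constraints exactly, with probability taken over both the data and the future disturbances. The guarantee holds for every $T\ge2$ and every iid zero-mean sub-Gaussian disturbance with a given variance proxy. It covers half-space output constraints that an unconstrained input can influence. Hard input constraints and arbitrary chance constraints are covered if the disturbance density is known to be smooth.

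Suppose further that the disturbance belongs to a given smooth parametric family, such as Gaussians with unknown covariance. Then, for almost every system and risk level, the expected cost exceeds that of the best causal controller with full knowledge by $\tilde O(1/T)$. If the constraints must also hold given the data, with confidence $1-\delta$ and $\delta\ge1/T$, the rate is $\tilde O(\min\{1/(\delta T),1/\sqrt T\})$. A scalar example shows that both rates are optimal up to logarithms. Computational efficiency is not claimed.

## 1. Introduction

Data-driven predictive control replaces a system model by recorded trajectories [1]. For stochastic systems, exact data-based predictions require recorded disturbances or undisturbed data [2, 3]. When only noisy inputs and outputs are available, chance constraints are usually protected by tightening them with a bound on the estimation error [4, 5].

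Teutsch and Leibold [6] recently developed this approach for systems in AutoRegressive with eXogenous input (ARX) form with sub-Gaussian disturbances. They build causal predictors from estimated disturbances, and charge both the randomness of the data and the future disturbances to one risk budget. Their tightening has a data-dependent part of order $T^{-1/2}$ and a tail bound that does not shrink with $T$. They identify its conservatism as a limitation.

This raises a basic question. How much performance must any scheme lose, relative to full knowledge of the system and the disturbance distribution, if it is to meet such a budget exactly?

Without constraints, certainty-equivalent linear-quadratic control loses $O(1/T)$ [7]. With constraints, the guarantees we know for linear systems are of order $T^{-1/2}$ offline [8], or correspondingly $\sqrt T$ regret online [9]. For finite constrained Markov decision processes with a generative model, Jiang and Ye [10] obtain expected suboptimality and expected constraint violation of order $\tilde O(1/T)$. Their argument relies on a finite linear program and unbiased samples of its coefficients. Neither is available here.

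In this work, we show that the loss is generically $\tilde O(1/T)$ on a finite horizon, even relative to the best nonlinear causal controller. The rate requires a smooth parametric disturbance model, but safety does not depend on that model being correct. Both results assume a strictly safe backup controller. We proceed in three steps:

1. We show that certainty equivalence has a quadratic Lagrangian error for almost every problem instance, without a curvature or margin assumption.
2. We estimate the true closed-loop risk of an arbitrary controller of linear growth with bias $\tilde O(1/T)$. For output constraints, a small dither makes this possible even for discrete disturbances.
3. We mix logarithmically many controllers, each of which compensates for the estimated risk error of its predecessor.

A lower bound shows that the order $T^{-1/2}$ is unavoidable once safety given the data is also demanded with failure probability at most $T^{-1/2}$.

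*Organization:* Section 2 states the problem. Section 3 develops the scheme and its guarantees, and Section 4 gives the lower bounds. Sections 5 and 6 discuss the results and conclude. All proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|x\|_Q^2=x^\top Qx$. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\mathrm{col}(\cdot)$ stacks vectors. The standard normal density in any dimension is $\varphi$, and the scalar distribution function is $G$. The symbol $\tilde O$ hides powers of $\log T$.

## 2. Problem Setup

We consider the system

$$y_k=\Theta z_k+d_k,\qquad z_k=\mathrm{col}(\xi_k,u_k),\tag{1}$$

where $\Theta$ is unknown and the extended state $\xi_k$ collects the past $T_{\rm p}$ inputs and outputs.

**Assumption 1.** The disturbances are iid with zero mean and satisfy $\mathrm E[e^{a^\top d}]\le e^{\|a\|_{\Sigma_d}^2/2}$ for all $a$. The variance proxy $\Sigma_d$ is known, but the distribution is not. □

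The task starts from a given $\xi_0$ and lasts $N$ steps. A *controller* $\kappa$ chooses $u_k\in\mathbb U$ as a measurable function of $y_0,\dots,y_{k-1}$ and an independent random seed. Given $Q,R\succ0$ and sets $\mathcal B_1,\dots,\mathcal B_m$ of undesired trajectories, its cost and risks are

$$J(\kappa)=\mathrm E\sum_{k=0}^{N-1}\big(\|y_k\|_Q^2+\|u_k\|_R^2\big),\qquad p_i(\kappa)=\Pr[(u,y)\in\mathcal B_i].$$

For risk levels $\varepsilon\in(0,1)^m$, our benchmark is

$$J^*=\inf\{J(\kappa):p(\kappa)\le\varepsilon\}.\tag{2}$$

The infimum is over all controllers, designed with knowledge of $\Theta$ and of the disturbance distribution.

**Assumption 2.** A compact convex set $\mathbb A\ni\Theta$ and a gain $K$ are known. For all parameters in $\mathbb A$, the extended-state matrix under $u=K\xi$ satisfies $\|A_{\rm cl}^k\|_2\le c_\xi\gamma_\xi^k$, with known $c_\xi$ and $\gamma_\xi<1$.

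The data $(z_t,y_t)_{t=1}^T$, $T\ge2$, are recorded from a fixed initial state under $u_t=K\xi_t+v_t$. The excitation $v_t$ is iid, bounded, independent of the disturbances, and has nonsingular covariance. The disturbances during the task are independent of the data. □

The first part corresponds to [6, Asm. 4(a)–(b)]. We treat two types of constraints.

**Assumption 3.** One of the following holds.

- **(I) Arbitrary distribution.** The input is unconstrained, and $\mathcal B_i=\{g_i^\top y_{k_i}>h_i\}$. For every parameter in $\mathbb A$, the linear map from the input sequence to $g_i^\top y_{k_i}$ is nonzero.
- **(II) Arbitrary constraints.** The set $\mathbb U$ is compact and the $\mathcal B_i$ are any Borel sets. The disturbance has an unknown positive $C^2$ density $f$ that satisfies, for a known $C_f$,
$$|\partial^\alpha f(w)|\le C_f(1+\|w\|)^{C_f}f(w),\qquad|\alpha|\le2.\tag{3}$$ □

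We call a system *admissible* if it satisfies Asm. 1–3. We will use controllers with the growth bound

$$\|u_k\|\le\bar c\,\big(1+\max_{0\le j<k}\|y_j\|\big),\tag{4}$$

where an empty maximum is zero.

**Assumption 4.** A backup controller $\kappa_{\rm b}$ is known that satisfies (4) for some $\bar c$. There is a known vector $\bar p$ with $p(\kappa_{\rm b})\le\bar p$ for all admissible systems, and $\gamma:=\min_i(\varepsilon_i-\bar p_i)>0$. □

A *scheme* maps the data, possibly with further randomization, to a controller $\hat\kappa$. Thus $J(\hat\kappa)$ and $p(\hat\kappa)$ are random variables.

**Definition 1.** For $\delta\in(0,1]$, a scheme is *$\delta$-safe* if, for every admissible system,

$$\mathrm E[p(\hat\kappa)]\le\varepsilon,\tag{5a}$$
$$\Pr[p(\hat\kappa)\le\varepsilon]\ge1-\delta.\tag{5b}$$

Its *excess cost* is $\mathcal R_T=\mathrm E[J(\hat\kappa)]-J^*$. □

Condition (5a) is the closed-loop chance constraint over both data and future disturbances, as in [6] with conditioning on $\xi_0$. Condition (5b) is the usual confidence statement and is void for $\delta=1$. Under (5a) we have $\mathcal R_T\ge0$, because the data can be regarded as the seed of a controller feasible for (2).

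For the design, we use a working model of the disturbance. The true distribution need not belong to it.

**Assumption 5.** A family of positive densities $f_\nu$ satisfying Asm. 1 is given, with $\nu$ in a finite-dimensional compact convex set $\mathbb V$. The map $(\nu,w)\mapsto f_\nu(w)$ is $C^2$ and satisfies (3) for derivatives in $(\nu,w)$. Moreover, $\nu=\int\mu(w)f_\nu(w)\,dw$ for a known map $\mu$ with Lipschitz derivative. □

**Remark 1.** Gaussians whose covariance ranges over a compact convex subset of $\{0\prec\Sigma\preceq\Sigma_d\}$ satisfy Asm. 5 with $\mu(w)=ww^\top$. So does any single positive $C^2$ density satisfying Asm. 1 and (3). We write $\theta=(\Theta,\nu)\in\mathbb T:=\mathbb A\times\mathbb V$, and $J(\kappa;\theta)$, $p(\kappa;\theta)$ for the corresponding cost and risks. "Almost every $(\theta,\varepsilon)$" refers to Lebesgue measure on the affine hull of $\mathbb T$ and on $\{\bar p<\varepsilon<\mathbf 1\}$. □

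## 3. Method

We first construct nearly unbiased parameter estimates. We then analyze the certainty-equivalent design, derive the risk estimate, and combine the two.

The constants $C,c>0$ depend only on the known problem data. They do not depend on $T$, $\delta$, the admissible system, or the constant $C_0\ge1$ in

$$\ell=\lceil C_0\log T\rceil .$$

A quantity is *negligible* if it is at most $CT^Ce^{-c\ell}$. A statement holds *typically* if it fails with negligible probability. We fix $C_0$ so large that the negligible quantities below are at most $T^{-3}$, and that powers of $\ell$ absorb constants where needed. Until Algorithm 1, we assume $T\ge\ell^{20}$.

### 3.1. Parameter Estimates

The first $\lfloor T/2\rfloor$ samples form the *pilot*. Let $\hat\Gamma$ be the average of $z_tz_t^\top$ over the pilot. We call the pilot *informative* if $\hat\Gamma\succeq I/\ell$. All estimates are formed on this event, and statements about them are restricted to it.

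Let $\hat\Theta$ be the pilot least-squares estimate, projected onto $\mathbb A$. Let $\hat\nu$ be the pilot average of $\mu(y_t-\hat\Theta z_t)$, projected onto $\mathbb V$. Put $\hat\theta=(\hat\Theta,\hat\nu)$ and $\Delta=\Theta-\hat\Theta$.

Least squares is biased, since the regressors contain past disturbances. We estimate $\Delta$ with predictable weights, in the spirit of [11]. Take $\ell$ consecutive segments of length $b$ after the pilot. Let $V_a$ and $Y_a$ be the averages of $z_tz_t^\top$ and $(y_t-\hat\Theta z_t)z_t^\top$ over segment $a$, and set

$$S_0=I,\qquad S_a=(I-V_a\hat\Gamma^{-1})S_{a-1},\qquad X=\sum_{a=1}^{\ell}Y_a\hat\Gamma^{-1}S_{a-1}.\tag{6}$$

**Lemma 1.** For every admissible system, the following hold.

(a) Typically, $\|d_t\|\le\sqrt\ell$ and $\|z_t\|\le C\sqrt\ell$ for all $t$, and $\|\Delta\|\le C\ell^2/\sqrt T$.

(b) If the disturbance has density $f_\nu$ and $T$ is large enough, then typically the pilot is informative and $\|\hat\nu-\nu\|\le C\ell^3/\sqrt T$.

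(c) Let $b\ge\ell^{15}$. There is a random matrix $M$, determined by the end of the last segment, such that $\mathrm E[M]=0$ and $\mathrm E\|M\|^2\le C\ell^3/b$ conditionally on everything before the first segment. Typically,
$$\|M\|\le C\ell^2/\sqrt b,\qquad\|X-\Delta-M\|\le2^{-\ell}\|\Delta\|.$$ □

*Proof.* See Appendix A. ■

### 3.2. Certainty-equivalent Design

Let $\Pi$ be the class of controllers satisfying (4), with the integer $\bar c$ specified in Appendix C.

In case (I), the *dithered* version $\pi^s$ of $\pi\in\Pi$ operates as follows. It feeds $\bar y_k=y_k+s\eta_k^y$ to $\pi$, obtains the command $\bar u_k$, and applies $u_k=\bar u_k+s\eta_k^u$. Here $\eta=(\eta^y,\eta^u)$ is an independent standard normal vector. In case (II), we set $\pi^s=\pi$.

**Lemma 2.** Let $\pi\in\Pi$, $\nu\in\mathbb V$ and $\mathrm{dist}(\Theta,\mathbb A)\le1$. The map $\theta\mapsto(J(\pi;\theta),p(\pi;\theta))$, its gradient, and the Lipschitz constant of its gradient are bounded by $C$. For $0\le s\le1$, replacing $\pi$ by $\pi^s$ changes its value by at most $Cs^2$. □

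*Proof.* See Appendix B. ■

Let $\mathcal C$ be the uniform closure of these maps on $\mathbb T$, with elements written $\omega=(J_\omega,p_\omega)$. It is convex because controllers may randomize. It is compact in $C^1$ by Lem. 2 and the Arzelà–Ascoli theorem. The design problem for a model $\theta'$ and risk levels $\varepsilon'$ is

$$\min_{\omega\in\mathcal C}\ J_\omega(\theta')\quad\text{s.t.}\quad p_\omega(\theta')\le\varepsilon'.\tag{7}$$

It has a solution whenever $\varepsilon'\ge\bar p$.

**Proposition 1.** For almost every $(\theta,\varepsilon)$, there are $\lambda\ge0$ and $C_*<\infty$ with the following properties, where $J^*$ is the value of (2) at $\theta$. Every controller $\kappa$ satisfies

$$J(\kappa;\theta)+\lambda^\top(p(\kappa;\theta)-\varepsilon)\ge J^*.\tag{8}$$

If $\theta'\in\mathbb T$, $\|\varepsilon'-\varepsilon\|_\infty\le\gamma/2$, and $\omega$ solves (7), then

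$$J_\omega(\theta)-J^*+\lambda^\top\big(p_\omega(\theta)-p_\omega(\theta')+\varepsilon'-\varepsilon\big)\le C_*\big(\|\theta'-\theta\|^2+\|\varepsilon'-\varepsilon\|^2\big).\tag{9}$$ □

*Proof.* See Appendix C. ■

Thus, to first order, a model error increases the cost only through the risks. The same correction can therefore restore safety and remove the first-order loss.

### 3.3. Debiased Risk Estimates

Fix $\pi\in\Pi$ and $s\in(0,1]$. Let $\chi(\vartheta,w)\in[0,1]^m$ be the risks of $\pi^s$ when the system matrix is $\vartheta$ and the $N$ disturbances are fixed at $w$. Only the seed and the dither are averaged, so $\chi$ is a known function.

In case (I), the undithered risk may be discontinuous in $\vartheta$. The dither makes it analytic at scale $s$.

**Lemma 3.** In case (I), let $\vartheta_0\in\mathbb A$, $B\ge1$ and $\|w_0\|\le B$. Then $\chi$ extends holomorphically to the complex set
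$$\|\vartheta-\vartheta_0\|<cs/B,\qquad\|w-w_0\|<cs,$$
and is bounded there by $C$. □

*Proof.* See Appendix D. ■

Now take a block of $n\ge\ell^{18}$ samples after the pilot and a predicted risk vector $q\in[0,1]^m$. Set

$$s=\ell^7/\sqrt n,\qquad\rho=s/\ell,\qquad r=\ell s.\tag{10}$$

Divide the block into three parts of length $\lfloor n/3\rfloor$, used for *validation*, *estimation* and *correction*. They occur in this order in case (I). In case (II), the last two are interchanged.

Cut the validation and estimation parts into windows of length $N$, each preceded by a gap of length $\ell$. For each window, $w(\vartheta)=(y_t-\vartheta z_t)_t$ is the disturbance sequence consistent with $\vartheta$, in the sense of [6]. Let $\psi^{\rm v}(\vartheta)$ and $\psi(\vartheta)$ be the averages of $\chi(\vartheta,w(\vartheta))$ over the validation and estimation windows, respectively. From the correction part, compute $\ell$ consecutive estimates $X_1,\dots,X_\ell$ by (6), with $b=\lfloor n/(3\ell^2)\rfloor$.

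The value $\psi(\Theta)$ uses the true disturbances and is unbiased for $p(\pi^s)$. We cannot evaluate it, but we can nearly match its mean.

- In case (I), *accept* $\pi$ if $\|\psi^{\rm v}(\vartheta)-q\|_\infty\le s$ for all real $\vartheta$ with $\|\vartheta-\hat\Theta\|\le\rho$. Compute
$$\tilde p=\sum_{k=0}^{\ell}\frac1{k!}D^k\psi(\hat\Theta)[X_1,\dots,X_k].\tag{11}$$
- In case (II), accept $\pi$ if $\|\psi^{\rm v}(\hat\Theta)-q\|_\infty\le s$. Compute $\tilde p=\psi(\hat\Theta+X_1)$.

In both cases, let $\hat p$ be the projection of $\tilde p$ onto $q+[-r,r]^m$.

**Proposition 2.** Let $\pi$ and $q$ be chosen before the block. Let $\mathcal A$ be the event that the pilot is informative and $\pi$ is accepted. For every admissible system, the following hold.

(a) $\|\mathrm E[1_{\mathcal A}(\hat p-p(\pi^s))]\|_\infty\le\ell^6/n$.

(b) Typically, $\mathcal A$ implies $\|p(\pi^s)-q\|_\infty\le r$.

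(c) If the disturbance has density $f_\nu$, $T$ is large enough, and $\|q-p(\pi;\hat\theta)\|_\infty\le T^{-2}$, then $\mathcal A$ holds typically. □

*Proof.* See Appendix E. ■

### 3.4. Proposed Control Scheme

After the pilot, take consecutive blocks of lengths $n_j=\lfloor2^{-j-1}T\rfloor$, $j=1,\dots,L$, where $L$ is the last index with $n_L\ge\ell^{18}$. Define $s_j$ and $r_j$ by (10).

To obtain (5b), we shift the risk levels by a scalar $\zeta$, drawn independently of the data. Put $\beta=\ell^9/\sqrt T$. If $2\beta/\delta>\gamma/4$, set $\zeta=-\beta$. Otherwise, let

$$\zeta=\begin{cases}-\beta&\text{with probability }1-\delta/2,\\ \beta(2/\delta-1)&\text{with probability }\delta/2.\end{cases}\tag{12}$$

**Algorithm 1.**

*Offline phase:*

1. If $T<\ell^{20}$ or the pilot is not informative, return $\kappa_{\rm b}$. Otherwise compute $\hat\theta$, draw $\zeta$, and set $e_0=0$.
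2. For $j=1,\dots,L$:
   - Set $\varepsilon^j=\varepsilon+\zeta\mathbf 1-2e_{j-1}$.
   - Solve (7) at $(\hat\theta,\varepsilon^j)$ to obtain $\omega_j$, and put $q_j=p_{\omega_j}(\hat\theta)$.
   - Choose $\pi_j\in\Pi$ whose cost and risks are uniformly within $T^{-2}$ of $\omega_j$.
   - Apply Section 3.3 to $(\pi_j,q_j)$ on block $j$. If $\pi_j$ is accepted, set $\kappa_j=\pi_j^{s_j}$ and $e_j=\hat p_j-q_j$. Otherwise set $\kappa_j=\kappa_{\rm b}$ and $e_j=0$.

*Online phase:* The controller $\hat\kappa$ runs $\kappa_j$ with probability $2^{-j}$, and $\kappa_{\rm b}$ with the remaining probability $2^{-L}$.

The choices can be made measurably, since $\mathcal C$ is compact and $\pi_j$ can be taken from a fixed countable family. Also, $|\zeta|\le\gamma/4$ and $\|e_j\|_\infty\le r_j\le1/\ell$, so $\|\varepsilon^j-\varepsilon\|_\infty\le\gamma/2$. Every design problem is therefore feasible.

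**Theorem 1.** Let Asm. 1–5 hold. For every $T\ge2$ and $\delta\in[1/T,1]$, Algorithm 1 is $\delta$-safe. The disturbance distribution need not belong to the working family. □

**Theorem 2.** Let Asm. 1–5 hold, and let the disturbance have density $f_\nu$. For almost every $(\theta,\varepsilon)$, there is a constant $C_{\theta,\varepsilon}$ such that the following hold for all $T\ge2$ and $\delta\in[1/T,1]$.

(a) The excess cost of Algorithm 1 satisfies
$$\mathcal R_T\le C_{\theta,\varepsilon}(\log T)^{18}\min\Big\{\frac1{\delta T},\frac1{\sqrt T}\Big\}.$$

(b) With probability at least $1-\delta$, we have $p(\hat\kappa)\le\varepsilon$ and
$$J(\hat\kappa)\le\inf\{J(\kappa):p(\kappa)\le p(\hat\kappa)\}+C_{\theta,\varepsilon}\frac{(\log T)^{18}}T.$$ □

*Proof of Thm. 1 and 2.* See Appendix F. ■

## 4. Evaluation

We compare Thm. 2 analytically with what any scheme can achieve. Consider

$$y_k=\theta y_{k-1}+u_k+d_k,\qquad\theta\in[0,0.1],\tag{13}$$

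with standard normal disturbances. The data are recorded from rest, with $K=0$ and $v_t$ uniform on $[-1,1]$. The task has $N=1$, $y_{-1}=1$ and $Q=R=1$. The constraint is $\Pr[y_0>1]\le\varepsilon$, with $\varepsilon\in[0.1,0.12]$.

All assumptions hold with $\Sigma_d=1$ and the backup input $u_0=-4$. This is true in case (I), and in case (II) with $\mathbb U=[-4,4]$.

**Theorem 3.** Consider any sequence of schemes that satisfy (5a) for all systems (13). The schemes may know that the disturbance is standard normal.

(a) For almost every $\theta$, $\limsup_{T\to\infty}T\mathcal R_T\ge1/300$.

(b) If (5b) also holds for these systems with $\delta\le1/4$, then for every $\theta\le0.1-1/(8\sqrt T)$,
$$\mathcal R_T\ge c\min\Big\{\frac1{\delta T},\frac1{\sqrt T}\Big\},$$
where $c>0$ is an absolute constant. □

*Proof.* See Appendix G. ■

The dependence on both $T$ and $\delta$ in Thm. 2(a) is therefore optimal up to logarithms.

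## 5. Discussion

The closest result on the rate is [10], which also adjusts constraint budgets by repeated re-solving. The compensation in Algorithm 1 is a geometric version of this idea, which appears earlier in revenue management [12]. Our results concern continuous states and inputs and a single dependent trajectory, and they allow no violation of (5a).

Taylor expansions with separately estimated increments, as in (11), are known from functional estimation [13]. Here, Lem. 3 makes them applicable to discontinuous controllers and arbitrary sub-Gaussian distributions. Prop. 1 follows the tradition of generic optimality conditions [14] and uses Minty's parametrization of monotone maps; see [15]. The distinction between (5a) and (5b) parallels that between marginal and training-conditional validity in conformal prediction [16].

The two parts of Thm. 2 have different meanings. Part (a) concerns the expected cost. The cost and risks of the delivered controller still fluctuate at order $T^{-1/2}$, up to logarithms, and first-order terms cancel on average. The shift (12) deliberately uses the failure probability allowed by (5b). Part (b) involves no averaging over data sets: the delivered controller is safe and nearly the cheapest one at its own risk levels.

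The results have several limitations:

- The horizon is finite, and we do not condition on later measured states as [6] does.
- The rate requires a correct working family and excludes a null set of instances. Its constant is not uniform.
- Hard input constraints are covered only for smooth disturbance densities.
- The scheme establishes what is statistically possible. It returns the backup until $T\ge\ell^{20}$, and (7) is generally expensive to solve. We have not optimized the logarithms.

One may replace $\Pi$ by any subclass that contains $\kappa_{\rm b}$ and is closed under mixing, for example mixtures of predictive controllers. The proofs then apply with (2), (8) and Thm. 2(b) restricted to that subclass.

## 6. Conclusion

We have presented a scheme that meets finite-horizon chance constraints exactly from noisy input–output data, given a stabilizing gain and a strictly safe backup. For output constraints that an unconstrained input can influence, safety needs only a variance proxy of the iid zero-mean disturbance. Under a smooth parametric disturbance model, the expected loss relative to the best causal controller is $\tilde O(1/T)$ for almost every instance. This rate and its dependence on an additional confidence requirement cannot be improved in general, apart from logarithms.

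## Appendix A. Proof of Lemma 1

The bound on $d_t$ follows from sub-Gaussian tails and a union bound. The bound on $z_t$ then follows from Asm. 2.

Let $\Gamma$ be the stationary second moment of $z_t$. Typically, every segment of length $b\ge\ell^2$ satisfies

$$\Big\|\frac1b\sum z_tz_t^\top-\Gamma\Big\|+\Big\|\frac1b\sum d_tz_t^\top\Big\|\le\frac{C\ell}{\sqrt b}.\tag{A.1}$$

Indeed, the times $t\le\ell$ contribute at most $C\ell^2/b$. For later times, replace $z_t$ by the value it would take if the state had been zero at time $t-\ell$. This changes the summands negligibly, and their means are then $\Gamma$ and $0$ up to negligible errors. The modified summands split into $\ell+1$ iid sub-exponential sequences. By Bernstein's inequality, each centered sum is at most $C\sqrt b$ with probability $1-Ce^{-c\ell}$. A union bound proves (A.1).

Since $\|\hat\Gamma^{-1}\|_2\le\ell$ and projection is nonexpansive, (A.1) gives the bound on $\Delta$. This proves (a).

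If $d_t$ has a density, every input and output in $z_t$ contains a fresh innovation with nonsingular covariance. Ordering them in time shows that $\Gamma\succ0$. By (A.1), the pilot is typically informative for large $T$. Typically also
$$\|\mu(d_t+\Delta z_t)-\mu(d_t)\|\le C\ell\|\Delta\|.$$
Since $\mu(d_t)$ is sub-exponential, Bernstein's inequality proves (b).

For (c), let $W_a$ be the average of $d_tz_t^\top$ over segment $a$. Then $Y_a=\Delta V_a+W_a$ and $V_a\hat\Gamma^{-1}S_{a-1}=S_{a-1}-S_a$. Hence

$$X=\Delta(I-S_\ell)+\sum_aW_a\hat\Gamma^{-1}S_{a-1}.$$

By (A.1), typically $\|I-V_a\hat\Gamma^{-1}\|_2\le C\ell^2/\sqrt b\le1/2$, so $\|S_a\|_2\le2^{-a}$.

Define $M$ as the last sum, after deleting each term $d_tz_t^\top$ for which $\|z_t\|>C\sqrt\ell$ or $\|S_{a-1}\|_2>2^{1-a}$. These conditions are determined before $d_t$. Thus $M$ is a sum of martingale differences with conditional second moment at most $C\ell^3/b$. Typically nothing is deleted, and (A.1) gives the remaining bounds. ■

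## Appendix B. Proof of Lemma 2

Fix the seed and allow $s\in[-1,1]$, with $s=0$ in case (II). Given $\eta$, each $\bar y_k$ equals $d_k$ plus a function of earlier values of $\bar y$. The density of $(\bar y,\eta)$ is therefore

$$\varphi(\eta)\prod_kf_\nu(y_k-\Theta z_k),\qquad y=\bar y-s\eta^y,\quad u=\bar u(\bar y)+s\eta^u.\tag{B.1}$$

For fixed $(\bar y,\eta)$, both this density and the quadratic cost are $C^2$ in $(\theta,s)$. No derivative of the controller is taken.

By (3) and (4), the derivatives of the cost integrand up to order two are bounded by (B.1) times a polynomial in $\|\bar y\|+\|\eta\|$. The integrals of these bounds are at most $C$, by (4), Asm. 1 and the finite horizon. Taylor's formula with integral remainder and Fubini's theorem now give the asserted bounds, jointly in $(\theta,s)$.

In case (II), the same argument applies to the fixed indicator of $\mathcal B_i$. In case (I), stop at time $k_i$ and use $y_{k_i}$ in place of $\bar y_{k_i}$ as the last integration variable. The domain $\{g_i^\top y_{k_i}>h_i\}$ is then fixed, and the argument applies again.

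By symmetry of $\eta$, cost and risks are even in $s$. Their derivative at $s=0$ vanishes, which gives the bound $Cs^2$. ■

## Appendix C. Proof of Proposition 1

*Multipliers.* For $x=(\theta,\lambda)$, write $\mathcal L_\omega(x)=J_\omega(\theta)+\lambda^\top p_\omega(\theta)$. The backup is strictly feasible for the convex problem (7). Hence every solution $\omega$ has a multiplier $\lambda'\ge0$ with

$$\omega\in\arg\min_{\tilde\omega\in\mathcal C}\mathcal L_{\tilde\omega}(\theta',\lambda'),\qquad\lambda'^\top(p_\omega(\theta')-\varepsilon')=0.\tag{C.1}$$

Comparison with the backup gives $\|\lambda'\|_1\le\Lambda$, where $\Lambda=\lceil2\max_\theta J(\kappa_{\rm b};\theta)/\gamma\rceil$.

*Choice of $\bar c$.* In case (II), take $\bar c\ge\max_{u\in\mathbb U}\|u\|$, so that $\Pi$ contains all controllers.

In case (I), minimize $J+\lambda^\top p$ over all controllers by dynamic programming, with $\|\lambda\|_1\le\Lambda$. By backward induction, the function minimized at step $k$ is, up to a term independent of $u$,
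$$\|u-K_k\xi\|_{R_k}^2+U_k(\xi,u).$$
Here $K_k$ is the unconstrained linear-quadratic gain, $R_k\succeq R$, and $U_k$ is continuous with values in $[0,\Lambda]$. A measurable minimizer therefore exists and satisfies $\|u-K_k\xi\|_R^2\le\Lambda$.

The gains are bounded on $\mathbb A$. We can thus choose the integer $\bar c$ so that these minimizers and $\kappa_{\rm b}$ all satisfy (4). In both cases, (7) at $(\theta,\varepsilon)$ then has the value $J^*$, and (8) holds for its multipliers. Since $(\bar c,\Lambda)$ takes countably many values as $\varepsilon$ varies, we may keep it fixed below.

*A Lipschitz parametrization.* On $D=\mathbb T\times[0,\Lambda]^m$, the gradients of all $\mathcal L_\omega$ have a common Lipschitz constant $\tau$. Therefore
$$F(x)=\tfrac\tau2\|x\|^2-\min_\omega\mathcal L_\omega(x),$$
extended by $+\infty$ outside $D$, is closed and convex.

For a solution and multiplier at $(\theta,\varepsilon)$, set $x=(\theta,\lambda)$ and $b=(\nabla_\theta\mathcal L_\omega(x),\varepsilon)$. For every $x'=(\theta',\lambda')\in D$, complementarity gives
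$$(\nabla\mathcal L_\omega(x)-b)^\top(x'-x)=(p_\omega(\theta)-\varepsilon)^\top\lambda'\le0.$$
Together with (C.1), this shows that $\tau x-b\in\partial F(x)$. Putting $t=(\tau+1)x-b$, we obtain

$$x=\mathrm{prox}_F(t),\qquad b=(\tau+1)\,\mathrm{prox}_F(t)-t.\tag{C.2}$$

The proximal map is defined everywhere and is nonexpansive. Let $P(t)$ consist of the first block of $x$ and the second block of $b$ in (C.2). Then $P$ is a Lipschitz map between spaces of equal dimension, and $P(t)=(\theta,\varepsilon)$ at the points just constructed.

*Generic instances.* We use the following consequence of Rademacher's theorem and the area formula [17]. For almost every value of such a map, the map is differentiable with invertible derivative at every preimage.

In addition, the value of (7) is convex in the risk levels, and multipliers are negative subgradients. The multiplier is therefore unique for almost every $(\theta,\varepsilon)$. Fix a pair with both properties.

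*Proof of (9).* Suppose that no $C_*$ works. The left side of (9) is bounded, and it vanishes when $(\theta',\varepsilon')=(\theta,\varepsilon)$. So there are instances $(\theta_n,\varepsilon_n)$ at distance $\varrho_n\to0$ from $(\theta,\varepsilon)$, with solutions $\omega_n$ and multipliers $\lambda_n$, for which the left side divided by $\varrho_n^2$ tends to infinity.

Along a subsequence, $\omega_n\to\omega$ in $C^1$ and $\lambda_n$ converges. Feasibility and (C.1) pass to the limit, so $\lambda_n\to\lambda$ by uniqueness. The associated points satisfy $t_n\to t$ and $P(t)=(\theta,\varepsilon)$. Invertibility of $DP(t)$ gives $\|t_n-t\|=O(\varrho_n)$. By (C.2),
$$\|x_n-x\|+\|b_n-b\|=O(\varrho_n).$$

Define
$$H_n(x')=\mathcal L_{\omega_n}(x')+\lambda'^\top(\varepsilon_n-p_{\omega_n}(\theta_n)),\qquad H(x')=\mathcal L_\omega(x')+\lambda'^\top(\varepsilon-p_\omega(\theta)).$$
Then $\nabla H_n(x_n)=b_n$ and $\nabla H(x)=b$. By (C.1), $H_n(x_n)\le\mathcal L_\omega(x_n)\le H(x_n)$. The left side of (9) equals $H_n(x)-H(x)$, and

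$$\begin{aligned}H_n(x)-H(x)&\le[H_n(x)-H_n(x_n)]+[H(x_n)-H(x)]\\&\le(b_n-b)^\top(x-x_n)+\tau\|x-x_n\|^2=O(\varrho_n^2).\end{aligned}$$

This is a contradiction. ■

## Appendix D. Proof of Lemma 3

Fix the seed and a constraint $i$. The output sequence is affine in $(u,w)$, with coefficients polynomial in $\vartheta$. Let $a(\vartheta)$ be the coefficient vector of $u$ in $g_i^\top y_{k_i}$. By Asm. 3 and compactness, $\|a(\vartheta_0)\|\ge c$. Put $o=a(\vartheta_0)/\|a(\vartheta_0)\|$.

We change variables from $\eta$ to
$$x=(x_1,x_2,x_3)=\big(\bar y,\ (I-oo^\top)\eta^u,\ g_i^\top y_{k_i}\big),\qquad x_2\in o^\perp.$$

First replace $\eta^y$ by $\bar y$. By causality, this is a sequence of translations and scalings by $s$. Once $\bar y$ is fixed, so is the command $\bar u$. Next replace $o^\top\eta^u$ by $x_3$, which is affine in it with slope $s\,a(\vartheta)^\top o$. For real $\vartheta$ near $\vartheta_0$, and with $n_y$ the output dimension, we get

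$$\chi_i(\vartheta,w)=\int_{x_3>h_i}\frac{\varphi(\eta(x;\vartheta,w))}{s^{Nn_y+1}\,a(\vartheta)^\top o}\,dx.\tag{D.1}$$

For fixed $x$, the inverse $\eta(x;\vartheta,w)$ is rational in $(\vartheta,w)$ with denominator $a(\vartheta)^\top o$. The integrand is therefore holomorphic on the stated set.

Write $\eta_0=\eta(x;\vartheta_0,w_0)$. By (4), the input sequence at these reference values has norm at most $C(B+s\|\eta_0\|)$. Changing $(\vartheta,w)$ with this input held fixed moves $y$ by at most
$$\sigma=C\big(\|\vartheta-\vartheta_0\|(B+s\|\eta_0\|)+\|w-w_0\|\big).$$

Restoring $x_3$ requires moving $u$ along $o$ by at most $C\sigma$. Restoring $\bar y$ then changes $s\eta^y$ by at most $C\sigma$. For small enough $c$,
$$\|\eta(x;\vartheta,w)-\eta_0\|\le C\sigma/s\le(1+\|\eta_0\|)/8.$$

It follows that $\mathrm{Re}(\eta^\top\eta)\ge\|\eta_0\|^2/2-C$. The integrand in (D.1) is thus dominated by $Ce^{\|\eta_0\|^2/4}$ times the reference density of $x$. Under that density, $\eta_0$ is standard normal, so the dominating function has integral at most $C$. This proves holomorphy and boundedness, and both persist after averaging over the seed. ■

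## Appendix E. Proof of Proposition 2

We argue componentwise and write $p=p(\pi^s)$. By Lem. 1, typically

$$\|\Delta\|,\ \|X_k\|\le C\ell^3/\sqrt n\le\rho/\ell^2.\tag{E.1}$$

For each window, let $z_t'$ be the regressor obtained by setting the state to zero at the start of the preceding gap. Typically, $z_t-z_t'$ is negligible. Put
$$w'(\vartheta)=\big(d_t+(\Theta-\vartheta)z_t'\big)_t,\qquad\bar\psi(\vartheta)=\mathrm E\,\chi(\vartheta,w'(\vartheta)),$$
where the expectation is taken with $\pi$ fixed. For fixed $\vartheta$, the windows $w'(\vartheta)$ are iid and independent of the data before the block. Moreover, $\bar\psi(\Theta)=p$.

### Case (I)

*Concentration.* Under the bounds of Lem. 1(a), Lem. 3 applies with $B=C\sqrt\ell$. Thus $\psi$ and $\psi^{\rm v}$ are holomorphic and bounded by $C$ on the complex ball of radius $2\rho$ around $\hat\Theta$. By Cauchy's estimate, they are $C/\rho$-Lipschitz on the ball of radius $\rho$. For the same reason, replacing $w$ by $w'$ changes them negligibly there.

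Take a $\rho/T$-net of the real ball with at most $CT^C$ points, and add $\Theta$. There are at least $cn/\ell$ windows in each part. By Hoeffding's inequality, typically, at all these points,

$$|\psi-\bar\psi|+|\psi^{\rm v}-\bar\psi|\le C\ell/\sqrt n.\tag{E.2}$$

On $\mathcal A$, it follows that $|p-q|\le2s$, which proves (b). By the Lipschitz bound, it also follows that $|\psi-q|\le2s$ on the whole real ball.

*Acceptance.* Suppose that the density is $f_\nu$. By (3), translating it by $a$ changes it by at most $C\|a\|$ in total variation. Replace the entries of $w'(\vartheta)$ by independent disturbances one at a time, starting from the last. Since $z_t'$ is determined before $d_t$, this gives
$$|\bar\psi(\vartheta)-p(\pi^s;(\vartheta,\nu))|\le C\|\vartheta-\Theta\|.$$
By Lem. 1(b) and Lem. 2, typically on the real ball,
$$|\bar\psi-q|\le C(\rho+s^2+\ell^3/\sqrt T)+T^{-2}\le Cs/\ell.$$
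Together with (E.2) and the Lipschitz bound, this proves (c).

*The projection is inactive.* We use the two-constants theorem [18]. Let $h$ be holomorphic near the closed upper half-disc of radius $\varrho$, with $|h|\le a$ on the diameter and $|h|\le A$ on the arc, where $a\le A$. Then
$$|h(\mathrm it)|\le a(A/a)^{(4/\pi)\arctan(t/\varrho)}.$$

For complex $Z$ with $\|Z\|\le\rho/\ell$ and $\mathrm{Im}\,Z\ne0$, apply this with $\varrho=\rho/2$ to
$$h(t)=\psi\big(\hat\Theta+\mathrm{Re}\,Z+t\,\mathrm{Im}\,Z/\|\mathrm{Im}\,Z\|\big)-q.$$
Since $s\ge1/T$ and $\ell\ge\log T$, we obtain, typically on $\mathcal A$,

$$|\psi(\hat\Theta+Z)-q|\le2s(C/s)^{3/\ell}\le Cs.\tag{E.3}$$

Next, let a holomorphic function $h$ be bounded by $A$ on a ball of radius $\varrho$. Cauchy's formula in $k$ variables and $k^k\le e^kk!$ give, at the center,

$$\frac1{k!}|D^kh[X_1,\dots,X_k]|\le A(e/\varrho)^k\prod_{a=1}^k\|X_a\|.\tag{E.4}$$

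By (E.1), (E.3) and (E.4), $|\tilde p-q|\le Cs\sum_k(e/\ell)^k\le r$. Hence $\hat p=\tilde p$ typically on $\mathcal A$.

*Bias.* Let $\mathcal A'\subset\mathcal A$ also require the bounds of Lem. 1(a) up to the end of the estimation part. Define $p^\circ$ as $1_{\mathcal A'}$ times (11), with each $X_k$ replaced by $\Delta+M_k$ from Lem. 1(c).

Both $\mathcal A'$ and $\psi$ are determined before the correction part. Successive conditioning and multilinearity therefore give
$$\mathrm E[p^\circ]=\mathrm E\Big[1_{\mathcal A'}\sum_{k=0}^{\ell}\frac1{k!}D^k\psi(\hat\Theta)[\Delta,\dots,\Delta]\Big].$$

By (E.4) with $A=C$ and $\varrho=\rho$, the sum differs negligibly from $\psi(\Theta)$. The estimation windows contain fresh disturbances, so $\mathrm E[1_{\mathcal A}\psi(\Theta)]=\mathrm E[1_{\mathcal A}p]$. Since $\mathcal A\setminus\mathcal A'$ has negligible probability, $\mathrm E[p^\circ-1_{\mathcal A}p]$ is negligible.

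On $\mathcal A'$, each $\Delta+M_k$ has conditional second moment at most $(\rho/\ell^2)^2$. Hence (E.4) also gives $\mathrm E|p^\circ|^2\le C$. Finally, $1_{\mathcal A}\hat p$ is bounded, and by Lem. 1(c) and (E.4) it typically differs negligibly from $p^\circ$. The Cauchy–Schwarz inequality on the exceptional event shows that the bias is negligible. This proves (a).

### Case (II)

Let $\|\vartheta-\Theta\|\le1$. Condition on the excitation and on the disturbances before a window. Then $w'(\vartheta)=U(\vartheta)d+b(\vartheta)$, where $d$ collects the disturbances in the window. The matrix $U$ is block lower triangular with identity diagonal, and $U$, $U^{-1}$ and $b$ are polynomial in $\vartheta$. The conditional density of $w'(\vartheta)$ is
$$f^{\otimes N}\big(U(\vartheta)^{-1}(w-b(\vartheta))\big).$$

Use the simulated outputs as integration variables, as in Appendix B. The coefficients of $b$ have bounded moments of every order. By (3), $\bar\psi$ therefore has a $C$-Lipschitz gradient bounded by $C$.

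Given the data before the gap, $w(\vartheta)$ is a translate of $w'(\vartheta)$ by a typically negligible vector. By (3) again, the conditional mean of $\chi(\vartheta,w(\vartheta))$ differs negligibly from $\bar\psi(\vartheta)$.

The points $\hat\Theta$ and $\hat\Theta+X_1$ are determined before the windows in which they are used. By Azuma's inequality and (E.1), typically
$$|\psi^{\rm v}(\hat\Theta)-p|+|\tilde p-p|\le C\ell^3/\sqrt n\le s/\ell.$$
This proves (b) and shows that the projection is typically inactive on $\mathcal A$. With Lem. 1(b) and Lem. 2, it also proves (c).

For (a), the bias equals $\mathrm E[1_{\mathcal A}(\bar\psi(\hat\Theta+X_1)-p)]$ up to a negligible error. By Lem. 1(c), typically and up to another negligible error,
$$\bar\psi(\hat\Theta+X_1)-p=D\bar\psi(\Theta)[M_1]+O(\|M_1\|^2).$$
The linear term has conditional mean zero, and $\mathrm E\|M_1\|^2\le C\ell^5/n$. The exceptional event contributes negligibly by the Cauchy–Schwarz inequality. ■

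## Appendix F. Proofs of Theorems 1 and 2

If $T<\ell^{20}$, safety follows from Asm. 4. Otherwise, the definitions give

$$\beta^2\le2^{-L}\le4\beta^2,\qquad\sum_j2^{-j}r_j\le\frac{C\beta}\ell,\qquad\sum_j2^{-j}r_j^2\le\frac{C\beta^2}\ell,\tag{F.1}$$

and $\ell^6/n_j\le r_j^2$. The corrections telescope:

$$\sum_{j=1}^L2^{-j}(\varepsilon^j+e_j)=(1-2^{-L})(\varepsilon+\zeta\mathbf 1)+2^{-L}e_L.\tag{F.2}$$

We treat an uninformative pilot as rejection in every block, which gives the same controller.

*Safety.* In a rejected block, $p(\kappa_j)\le\bar p\le\varepsilon^j$ and $e_j=0$. In an accepted block, $\hat p_j=q_j+e_j\le\varepsilon^j+e_j$. By Prop. 2(a),
$$\mathrm E[p(\kappa_j)]\le\mathrm E[\varepsilon^j+e_j]+r_j^2\mathbf 1.$$

We sum with the weights $2^{-j}$ and add the backup. Using (F.1), (F.2) and $\mathrm E[\zeta]\le0$, we obtain
$$\mathrm E[p(\hat\kappa)]\le\varepsilon-\big(2^{-L}(\gamma-r_L)-C\beta^2/\ell\big)\mathbf 1\le\varepsilon.$$
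This is (5a).

If $\zeta=-\beta$, Prop. 2(b) typically gives $p(\kappa_j)\le\varepsilon+(3r_j-\beta)\mathbf 1$ for all $j$. Also $p(\kappa_{\rm b})\le\varepsilon-\beta\mathbf 1$. By (F.1), $p(\hat\kappa)\le\varepsilon$. The failure probability is at most $\delta/2+T^{-3}\le\delta$. This proves (5b) and Thm. 1.

*Performance.* Fix $(\theta,\varepsilon)$ as in Prop. 1, and let constants now depend on this pair. All controllers used have uniformly bounded cost, so it suffices to consider large $T$.

By Prop. 2(c), typically all blocks are accepted. Apply (9) at $(\hat\theta,\varepsilon^j)$. By Lem. 1 and 2, typically

$$J(\kappa_j)-J^*+\lambda^\top\big(p(\kappa_j)-q_j+\varepsilon^j-\varepsilon\big)\le C(r_j^2+\zeta^2).\tag{F.3}$$

Take expectations. The exceptional event contributes negligibly, and Prop. 2(a) lets us replace $p(\kappa_j)-q_j$ by $e_j$ with error at most $Cr_j^2$. Summing and using (F.1) and (F.2) yields
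$$\mathcal R_T\le C\big(\beta^2+|\mathrm E[\zeta]|+\mathrm E[\zeta^2]\big).$$

If $2\beta/\delta\le\gamma/4$, then (12) gives $\mathrm E[\zeta]=0$ and $\mathrm E[\zeta^2]\le2\beta^2/\delta\le\beta$. Otherwise $\zeta=-\beta$ and $\beta\le8\beta^2/(\gamma\delta)$. In both cases, $\mathcal R_T\le C\min\{\beta^2/\delta,\beta\}$, which proves (a).

For (b), work on the typical event with $\zeta=-\beta$, where $p(\hat\kappa)\le\varepsilon$. Since $q_j\le\varepsilon^j$ and $\lambda\ge0$, summing (F.3) and adding the backup gives
$$J(\hat\kappa)+\lambda^\top(p(\hat\kappa)-\varepsilon)\le J^*+C\beta^2.$$
By (8), every $\kappa$ with $p(\kappa)\le p(\hat\kappa)$ then satisfies $J(\kappa)\ge J(\hat\kappa)-C\beta^2$. ■

## Appendix G. Proof of Theorem 3

Put $x=\theta+u_0$. Given $u_0$, the cost is $1+x^2+(x-\theta)^2$ and the risk is $G(x-1)$. Define
$$x^*=1+G^{-1}(\varepsilon)\in[-0.29,-0.17],\qquad\lambda=\frac{2\theta-4x^*}{\varphi(x^*-1)}\in[3,8].$$

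The Lagrangian $1+x^2+(x-\theta)^2+\lambda G(x-1)$ is stationary at $x^*$. Since $|\varphi'|\le1/4$, its second derivative is at least $2$. Hence $x^*$ is optimal, also among randomized controllers. With $Z=p(\hat\kappa;\theta)-\varepsilon$, condition (5a) gives

$$\mathcal R_T(\theta)\ge\mathrm E(x-x^*)^2+3|\mathrm E[Z]|.\tag{G.1}$$

Let $a=1/(8\sqrt T)$. The Kullback–Leibler divergence between the data distributions at $\theta$ and $\theta+a$ is
$$\tfrac12a^2\sum_t\mathrm E[y_{t-1}^2]\le2a^2T=\tfrac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

*(a)* The statistic $x^*-u_0$ estimates $\theta$ with error $x^*-x$. The squared distances of any number to $\theta$ and $\theta+a$ sum to at least $a^2/2$. By (G.1),
$$\mathcal R_T(\theta)+\mathcal R_T(\theta+a)\ge\frac7{16}a^2>\frac2{300T}.$$

Consider the set of $\theta$ with $T\mathcal R_T(\theta)\le1/300$ for all $T\ge T_0$. It contains no two points at distance $1/(8\sqrt T)$ for any $T\ge T_0$. By Steinhaus' theorem, the difference set of a set of positive measure contains a neighborhood of zero. The set is therefore null, and a union over $T_0$ proves (a).

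*(b)* We may assume $\mathcal R_T(\theta)\le1/32$. By (G.1) and Markov's inequality, $\mathrm E[(x-x^*)^2\mid\hat\kappa]\le1/4$ with probability at least $7/8$. By (5b) at $\theta+a$ and the total variation bound, $p(\hat\kappa;\theta+a)\le\varepsilon$ with probability at least $5/8$ under $\theta$. Both events hold together with probability at least $1/2$.

On their intersection, $|x-x^*|\le1$ has conditional probability at least $3/4$. Hence
$$-Z\ge p(\hat\kappa;\theta+a)-p(\hat\kappa;\theta)\ge c_1a,\qquad c_1=\tfrac34\varphi(2.3).$$
The negative part of $Z$ thus has mean at least $c_1a/2$.

If $|\mathrm E[Z]|\ge c_1a/4$, then (G.1) gives $\mathcal R_T\ge c/\sqrt T$. Otherwise, the positive part of $Z$ has mean at least $c_1a/4$. Since $\Pr[Z>0]\le\delta$ and $G$ is $1$-Lipschitz, the Cauchy–Schwarz and Jensen inequalities give
$$(c_1a/4)^2\le\delta\,\mathrm E[Z^2]\le\delta\,\mathrm E(x-x^*)^2\le\delta\,\mathcal R_T.$$
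Hence $\mathcal R_T\ge c/(\delta T)$. ■
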